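\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\newtcolorbox{mybox}[1]{colback=white,colframe=black,coltitle=black,
  fonttitle=\bfseries,attach title to upper,after title={:\ },
  sharp corners,boxrule=0.5pt,title={#1}}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{A safeguarding stepsize interval that reaches $2/L$ in Adaptive Gradient Descent}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kagawa and Yamashita gave stepsize intervals within which gradient descent on a locally smooth convex function stays bounded and accumulates only at solutions.
In this paper we enlarge these intervals, still without function values or line search, and prove that every choice of stepsizes makes the whole sequence converge, with an $O(1/k)$ rate for the best iterate.
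Whatever stepsizes are chosen, the new upper bound satisfies $\liminf_k u_k\ge2/L_*$, where $L_*$ is the Lipschitz modulus of the gradient at the limit point.
No safeguarding interval can have a larger constant.
By contrast, Adaptive Gradient Descent can diverge when its constant $1/\sqrt2$ is raised to $0.77$.
Finally, under a second-order condition at the limit, the Barzilai--Borwein stepsize is adopted without modification at all but finitely many iterations.
\end{abstract}

\section{Introduction}
Many problems in statistics and machine learning ask for a minimizer of a differentiable convex function $f$ on $\R^d$.
The basic iterative method for this task is gradient descent,
\begin{equation}\label{gd}
x^{k+1}=x^k-t_k\nabla f(x^k),
\end{equation}
whose behavior is decided by the stepsize $t_k$.

If $\nabla f$ is $L$-Lipschitz, any fixed stepsize below $2/L$ gives convergence, and so does a suitable schedule increasing to $2/L$ \cite{TV}.
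However, $L$ is rarely known, and a global constant need not exist.
Line search \cite{Armijo} avoids this difficulty at the price of extra function evaluations.
The Barzilai--Borwein (BB) stepsize \cite{BB} is cheap and often fast, but it can fail on nonquadratic convex functions \cite{BDH}.

Adaptive Gradient Descent (AdGD) of Malitsky and Mishchenko \cite{MM20,MM24} computes $t_k$ from the last two gradients and converges under local smoothness.
Later work has enlarged its stepsizes \cite{LTP,MY}.
The guaranteed mean stepsize is $1/(\sqrt2L)$ in \cite{MM24} and $1/L$ for AdaBB \cite{AdaBB}, and the recent method TRAP \cite{TRAP} goes beyond $1.8/L$.
Long-step schedules \cite{AP,unknownL} follow a different aim: they accelerate gradient descent by prescribing a particular pattern of stepsizes.

AdGD can also serve as a safeguard, that is, as an interval $[l_k,u_k]$ from which the user may pick any stepsize.
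Ou and Themelis \cite{OT} used this idea to globalize the BB method.
Kagawa and Yamashita \cite{KY} enlarged the upper bound by a summable term and proved that the iterates are bounded and accumulate only at solutions.
Their intervals are still narrow.
The upper bound can stay below $1/L$ forever, and in their experiments the interval is a single point in $62$--$70\%$ of the iterations.

The purpose of this paper is to find how far the upper bound can be raised.
We give an interval that admits every run of the methods in \cite{KY} and never reduces to a point.
Every selection from it converges to a solution and satisfies
\[
\liminf_{k\to\infty}u_k\ge 2/L_*,
\]
where $L_*$ is the Lipschitz modulus of $\nabla f$ at the limit point (Theorem \ref{main}).
The constant $2$ is optimal.
In particular, the choice $t_k=u_k$ asymptotically attains $2/L_*$ at each iteration, and therefore also in the mean.
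We further show that such a result cannot be obtained by tuning the curvature constant of AdGD, and that the new safeguard eventually leaves the BB stepsize unchanged on regular problems.

The paper is arranged as follows.
Section 2 recalls AdGD and the known intervals.
Section 3 presents the new interval, its convergence, and its optimality.
Section 4 combines it with the BB method, and Section 5 concludes.
The appendices contain a standard inequality, the divergence example, and the extension to the proximal gradient method.

\section{Adaptive Gradient Descent}
In this section we fix the notation and state the result to be improved.
Throughout, $f\colon\R^d\to\R$ is convex, $\nabla f$ is locally Lipschitz, the solution set $X^*$ is nonempty, and $f_*$ is the optimal value.
We write $g_k=\nabla f(x^k)$ and assume $g_k\ne0$, since otherwise the method stops at a solution.
For $k\ge1$, let $s_k=x^k-x^{k-1}$, $y_k=\nabla f(x^k)-\nabla f(x^{k-1})$, and
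\[
\theta_k=\frac{t_k}{t_{k-1}},\qquad L_k=\frac{\|y_k\|}{\|s_k\|},\qquad
\ell_k=\frac{\ip{s_k}{y_k}}{\|s_k\|^2},\qquad
\lambda_k=\frac{\ip{s_k}{y_k}}{\|y_k\|^2}.
\]
Here $\lambda_k$ is the short BB stepsize, and $\lambda_k=1/L_k=+\infty$ when $y_k=0$.
Lemma \ref{coco} in the appendix and the Cauchy--Schwarz inequality give $0<\lambda_k\le1/L_k$.
We write $[a]_+=\max\{a,0\}$, and $B(x,R)$ is a closed ball.

AdGD, in the form of \cite[Algorithm 1]{MM24}, is the rule
\begin{equation}\label{adgd}
t_k=\min\Big\{\sqrt{1+\theta_{k-1}}\,t_{k-1},\ \frac{c}{L_k}\Big\}
\end{equation}
with $c=1/\sqrt2$.
For $\delta\in(0,1)$ and a summable sequence $\gamma_k\ge0$, Kagawa and Yamashita proposed two intervals.

\begin{mybox}{Intervals of Kagawa and Yamashita}
With $b^{(1)}=1$, $b^{(2)}=\frac23$ and $\Gamma_k=1+\gamma_k/\|s_k\|^2$,
\begin{align*}
l_k^{(j)}&=\min\Big\{\sqrt{b^{(j)}+\theta_{k-1}}\,t_{k-1},\ \frac{\delta}{\sqrt2L_k}\Big\}\qquad(j=1,2),\\
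u_k^{(1)}&=\min\Big\{\sqrt{b^{(1)}+\theta_{k-1}}\,t_{k-1},\ \frac{\sqrt{\Gamma_k}}{\sqrt2L_k}\Big\},\\
u_k^{(2)}&=\min\Big\{\sqrt{b^{(2)}+\theta_{k-1}}\,t_{k-1},\ \frac{\sqrt{\Gamma_k}\,t_{k-1}}{\sqrt{[2t_{k-1}^2L_k^2-1]_+}}\Big\}.
\end{align*}
\end{mybox}

\begin{theorem}[{\cite[Theorems 3 and 4]{KY}}]\label{source}
Fix $j\in\{1,2\}$. If $t_k\in[l_k^{(j)},u_k^{(j)}]$ for all $k\ge1$, then $\{x^k\}$ is bounded and each of its accumulation points lies in $X^*$.
\end{theorem}

These upper bounds imply, with $\beta=1$ and $\beta=3/2$ respectively, the conditions
\begin{equation}\label{family}
\theta_k^2\le\frac1\beta+\theta_{k-1},\qquad
2\theta_k^2\big(t_{k-1}^2L_k^2-(2-\beta)t_{k-1}\ell_k+1-\beta\big)\le\Gamma_k .
\end{equation}
The safeguard of Ou and Themelis \cite{OT}, which is based on \cite{LTP}, is \eqref{family} with $\beta\in[1,2]$ and $\gamma_k=0$.

The first condition in \eqref{family} ties the upper bound to the previous stepsize, and $\gamma_k$ does not relax it.
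For example, take $f(x)=\frac L2\|x\|^2$, $\theta_0=1$ and $t_k=\delta/(\sqrt2L)$ for all $k$.
This run is admissible in Theorem \ref{source}, and $u_k^{(j)}\le\delta/L$ along it for every choice of $\{\gamma_k\}$.

\section{Extension of the Stepsize Interval up to $2/L$}
In this section we define the new interval and prove its convergence.
We then compare it with the intervals of Section 2 and examine the limits of any such extension.

\subsection{The Stepsize Interval}
The new upper bound is the larger of two quantities.
The first, $v_k$, is twice a damped BB stepsize.
The second is determined by a reserve $C_k$, which measures the progress certified by the gradients seen so far.

To define the reserve, let
\[
a_k=t_k^2\|g_k\|^2,\qquad p_k=-\ip{g_k}{s_k},\qquad
h_{i,k}=\max_{i\le m\le k}\sum_{j=i+1}^m p_j\quad(0\le i\le k),
\]
where an empty sum is zero.
Convexity gives $p_j\le f(x^{j-1})-f(x^j)$, and hence
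\begin{equation}\label{h}
0\le h_{i,k}\le f(x^i)-\min_{m\le k}f(x^m).
\end{equation}

\begin{mybox}{Extended stepsize interval}
Choose $t_0>0$, $\delta\in(0,1)$ and $\gamma_k\ge0$ with $S=\sum_{k=0}^\infty\gamma_k<\infty$.
Let $r_k=\|g_k\|/\|g_0\|$, $\Lambda_0=v_0=t_0$ and $C_0=\gamma_0$. For $k\ge1$, set
\begin{align}
\Lambda_k&=\min\Big\{\lambda_k,\ \sqrt{\Lambda_{k-1}^2+\frac{\gamma_k}{4\|g_0\|\|g_k\|}},\ \frac{t_0}{\sqrt{r_k}}\Big\},
\qquad v_k=\frac{2\Lambda_k}{1+r_k},\label{Lam}\\
C_k&=\sum_{i=0}^k\gamma_i+\sum_{i=0}^{k-1}(2t_ih_{i,k}-a_i),\label{C}\\
l_k&=\frac\delta4\min_{0\le i\le k}v_i,\qquad
u_k=\max\Big\{v_k,\ \frac{\sqrt{[C_k]_+}}{\|g_k\|}\Big\},\qquad t_k\in[l_k,u_k].\label{interval}
\end{align}
\end{mybox}

We always have $0<4l_k<u_k<\infty$.
All quantities are known before $t_k$ is chosen.
The $h_{i,k}$ are determined by the suffix maxima of the partial sums of $\{p_j\}$, so a stack of scalars updates $C_k$ in amortized constant time.
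The choice $\gamma_k=\gamma_0(k+1)^{-3/2}$ with $\gamma_0>0$ meets the assumptions on $\{\gamma_k\}$ in Theorems \ref{main} and \ref{bb}.

Several ingredients have precedents.
Unused slack in a Lyapunov inequality is carried forward by Xu and Chen \cite{XC}, and by TRAP \cite{TRAP}, which keeps a nonnegative reserve.
A running minimum relaxed by a summable sequence appears in \cite{LY}, and division by $1+r_k$ is a smooth form of gradient clipping \cite{clip}.
In our interval the reserve may become negative.
The main step of the analysis, Lemma \ref{potential}, gives a potential that pays for this deficit even when $t_k$ is arbitrarily close to $2\Lambda_k$.

\subsection{Global Convergence and Size of the Upper Bound}
We first relate the reserve to the distance from a solution.
For $x^*\in X^*$, let
\[
D_i(x^*)=\ip{g_i}{x^i-x^*}-(f(x^i)-f_*)\ge0,\qquad T_k=\sum_{i=0}^{k-1}t_i .
\]

\begin{lemma}\label{distance}
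For arbitrary positive stepsizes, $x^*\in X^*$ and $k\ge0$,
\[
\|x^k-x^*\|^2+C_k+2\sum_{i=0}^{k-1}t_iD_i(x^*)+2T_k\min_{m\le k}(f(x^m)-f_*)\le\|x^0-x^*\|^2+S .
\]
\end{lemma}
\begin{proof}
Expanding the square in \eqref{gd} gives
\begin{equation}\label{onestep}
\|x^{i+1}-x^*\|^2=\|x^i-x^*\|^2-2t_i\big(f(x^i)-f_*+D_i(x^*)\big)+a_i .
\end{equation}
By \eqref{h}, $f(x^i)-f_*\ge h_{i,k}+\min_{m\le k}(f(x^m)-f_*)$.
Insert this into \eqref{onestep} and sum over $i<k$.
\end{proof}

Thus it suffices to bound $C_k$ from below.
Since $h_{i,k+1}\ge h_{i,k}$ and $h_{k,k+1}=[p_{k+1}]_+$, we have
\begin{equation}\label{Cstep}
C_{k+1}\ge C_k+\gamma_{k+1}-\big(a_k-2t_k[p_{k+1}]_+\big).
\end{equation}
The next lemma bounds the term in parentheses by means of the potential
\[
\Phi_k=4\|g_0\|\,\Lambda_k^2\,\|g_k\| .
\]
It involves no Lipschitz constant, so it also covers steps that run into much larger curvature than was observed before.

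\begin{lemma}\label{potential}
If $0<t_k\le v_k$, then
\[
\Phi_{k+1}+a_k-2t_k[p_{k+1}]_+\le\Phi_k+\gamma_{k+1}.
\]
\end{lemma}
\begin{proof}
Let $\tilde\Lambda=\min\{\Lambda_k,\lambda_{k+1}\}$, and put
\[
\rho=\frac{\Lambda_k}{\tilde\Lambda}\ge1,\qquad
\omega=\frac{t_k}{\Lambda_k}\in(0,2),\qquad
q=-\frac{\ip{g_k}{y_{k+1}}}{\|g_k\|^2}\ge0,
\]
and $\xi=\min\{1,q\}\,\omega(2-\omega)\in[0,1]$.

The assumption $t_k\le v_k$ means $\omega r_k\le2-\omega$. Hence
\begin{equation}\label{abound}
a_k=\tfrac14\omega^2r_k\Phi_k\le\tfrac14\omega(2-\omega)\Phi_k .
\end{equation}
Since $t_kp_{k+1}=(1-q)a_k$, it follows that
\begin{equation}\label{cost}
a_k-2t_k[p_{k+1}]_+\le\min\{1,q\}\,a_k\le\tfrac14\xi\,\Phi_k .
\end{equation}

Next we estimate $\|g_{k+1}\|$.
From $\tilde\Lambda\le\lambda_{k+1}$ we get
\[
\|y_{k+1}\|^2\le\ip{s_{k+1}}{y_{k+1}}/\tilde\Lambda=q\omega\rho\|g_k\|^2 .
\]
Together with $q\|g_k\|\le\|y_{k+1}\|$, this yields
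\[
q\le\omega\rho,\qquad \|g_{k+1}\|^2\le Q(q)\|g_k\|^2,\qquad Q(q):=1+q(\omega\rho-2).
\]
We claim that $Q(q)\le\rho^4(1-\xi/4)^2$.
\begin{description}
\item[(Case 1)] Let $q\le1$. Then $q(2-\omega)\ge\xi/2$ and $q\omega\le2\le4(1-\xi/2)$, so
\[
Q(q)=1-q(2-\omega)+q\omega(\rho-1)\le(1-\xi/2)\big(1+4(\rho-1)\big)\le(1-\xi/4)^2\rho^4 .
\]
\item[(Case 2)] Let $1<q\le\omega\rho$, so that $\xi=\omega(2-\omega)$.
As $Q$ is affine, $Q(q)\le\max\{Q(1),Q(\omega\rho)\}$.
The computation of Case 1 bounds $Q(1)$. Moreover $Q(\omega\rho)=(\omega\rho-1)^2$, and
\[
0<\omega\rho-1\le\tfrac\omega2(2\rho-1)\le\tfrac\omega2\rho^2\le(1-\xi/4)\rho^2 .
\]
\end{description}
This proves the claim.
Finally, \eqref{Lam} gives $\Lambda_{k+1}^2\le\tilde\Lambda^2+\gamma_{k+1}/(4\|g_0\|\|g_{k+1}\|)$, and therefore
\[
\Phi_{k+1}\le\frac{\|g_{k+1}\|}{\rho^2\|g_k\|}\Phi_k+\gamma_{k+1}\le(1-\xi/4)\Phi_k+\gamma_{k+1}.
\]
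Adding \eqref{cost} completes the proof.
\end{proof}

We can now allow the two kinds of steps in \eqref{interval} in any order.

\begin{lemma}\label{reserve}
If $0<t_k\le u_k$ for all $k\ge1$, then $C_k\ge-4t_0^2\|g_0\|^2$ for all $k$.
\end{lemma}
\begin{proof}
Since $\Phi_0=4t_0^2\|g_0\|^2$, it is enough to prove $C_k-\Phi_k\ge-\Phi_0$.
This holds for $k=0$. Suppose it holds for $k$.
If $t_k\le v_k$, which is the case for $k=0$, then \eqref{Cstep} and Lemma \ref{potential} give $C_{k+1}-\Phi_{k+1}\ge C_k-\Phi_k$.
If $t_k>v_k$, then $a_k\le C_k$ by \eqref{interval}, so $C_{k+1}\ge0$ by \eqref{Cstep}.
The third term in the definition of $\Lambda_{k+1}$ gives $\Phi_{k+1}\le\Phi_0$, and the inequality again holds for $k+1$.
\end{proof}

These lemmas lead to the main theorem.

\begin{theorem}\label{main}
Let $f$ be convex with locally Lipschitz gradient, let $x^*\in X^*$, and let $t_k$, $k\ge1$, be any stepsizes satisfying \eqref{interval}.
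Put $R^2=\|x^0-x^*\|^2+4t_0^2\|g_0\|^2+S$.
\begin{enumerate}
\item[(i)] The iterates stay in $B(x^*,R)$, the stepsizes are bounded away from zero, and
\[
\min_{m\le k}f(x^m)-f_*\le\frac{R^2}{2T_k}=O(1/k).
\]
\item[(ii)] The whole sequence $\{x^k\}$ converges to a solution $\bar x$.
\item[(iii)] Let $L_*$ be the infimum of the Lipschitz constants of $\nabla f$ on balls centered at $\bar x$.
If $\sum_k\gamma_k^{2/3}=\infty$, then
\[
\liminf_{k\to\infty}u_k\ \ge\ \liminf_{k\to\infty}v_k\ =\ 2\liminf_{k\to\infty}\lambda_k\ \ge\ \frac2{L_*},
\]
where $2/0=+\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Lemmas \ref{distance} and \ref{reserve} give $x^k\in B(x^*,R)$, the bound $R^2/(2T_k)$, and
\begin{equation}\label{Dsum}
2\sum_{i=0}^\infty t_iD_i(x^*)\le R^2 .
\end{equation}
Let $L$ be a Lipschitz constant of $\nabla f$ on $B(x^*,3R)$.
Then $r_k\le\bar r:=LR/\|g_0\|$, and $\lambda_k\ge1/L$ by Lemma \ref{coco}.
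Induction in \eqref{Lam} gives $\Lambda_k\ge\min\{1/L,t_0/\sqrt{\bar r}\}$. Hence
\[
t_k\ge\tau:=\frac{\delta}{2(1+\bar r)}\min\Big\{\frac1L,\frac{t_0}{\sqrt{\bar r}}\Big\}>0 .
\]

(ii) Lemma \ref{coco} gives $D_i(x^*)\ge\|g_i\|^2/(2L)$, so \eqref{Dsum} implies
\begin{equation}\label{gsum}
\sum_{k=0}^\infty\|g_k\|^2<\infty .
\end{equation}
Thus every accumulation point is a solution.
Let $\bar x$ and $\hat x$ be two of them.
By \eqref{onestep}, the sequence $\|x^k-\bar x\|^2-\|x^k-\hat x\|^2$ has increments $2t_k(D_k(\hat x)-D_k(\bar x))$.
These are absolutely summable by \eqref{Dsum}, applied to each of the two solutions, so the sequence converges.
Its limit equals $-\|\bar x-\hat x\|^2$ along one subsequence and $\|\bar x-\hat x\|^2$ along another.
Hence $\bar x=\hat x$.

(iii) H\"older's inequality gives
\[
\sum_k\gamma_k^{2/3}\le\Big(\sum_k\frac{\gamma_k}{\|g_k\|}\Big)^{2/3}\Big(\sum_k\|g_k\|^2\Big)^{1/3},
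\]
so $\sum_k\gamma_k/\|g_k\|=\infty$ by \eqref{gsum}.
Fix $0<b<\liminf_k\lambda_k$.
Since $r_k\to0$, there is $k_0$ such that $\lambda_k\ge b$ and $t_0/\sqrt{r_k}\ge b$ for $k\ge k_0$.
Induction in \eqref{Lam} then gives
\[
\Lambda_k^2\ge\min\Big\{b^2,\ \sum_{i=k_0}^k\frac{\gamma_i}{4\|g_0\|\|g_i\|}\Big\}\qquad(k\ge k_0),
\]
so $\Lambda_k\ge b$ for all large $k$.
As $\Lambda_k\le\lambda_k$ and $v_k/\Lambda_k\to2$, we obtain $\liminf_k v_k=2\liminf_k\lambda_k$.
Lemma \ref{coco}, applied to arbitrarily small balls around $\bar x$, shows that $\liminf_k\lambda_k\ge1/L_*$.
\end{proof}

In particular, under the assumption of (iii), each of the explicit rules $t_k=u_k$ and $t_k=v_k$ satisfies
\[
\liminf_{k\to\infty}\frac{T_k}k\ge\liminf_{k\to\infty}t_k\ge\frac2{L_*}.
\]
The second rule does not need $C_k$.
Since the stepsize bounds of \cite{MM24,TRAP} cover proximal gradient steps, Appendix \ref{appprox} proves Theorem \ref{main} in that setting too.

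\subsection{Comparison with the Existing Intervals}
We next show that Theorem \ref{main} contains Theorem \ref{source}.
The intervals of Section 2 do not use $\gamma_0$, so we are free to choose it.

\begin{theorem}\label{contain}
Let $\beta\in[1,2]$, $\theta_0\ge0$ and $\gamma_0\ge2t_0^2\|g_0\|^2+2\beta t_0\theta_0(f(x^0)-f_*)$.
If $t_1,\dots,t_k>0$ satisfy \eqref{family}, then $t_k\le u_k$.
Moreover, with $\beta=1/b^{(j)}$, along every run of Theorem \ref{source} we have
\[
[l_k^{(j)},u_k^{(j)}]\subset[l_k,u_k]\qquad(k\ge1).
\]
\end{theorem}
\begin{proof}
Let $P_i=\beta t_i\theta_i$.
The first condition in \eqref{family} is $P_i\le P_{i-1}+t_{i-1}$.
We also have the identities
\[
a_i=\theta_i^2a_{i-1}\big(1-2t_{i-1}\ell_i+t_{i-1}^2L_i^2\big),\qquad
P_ip_i=\beta\theta_i^2a_{i-1}(1-t_{i-1}\ell_i),
\]
so the second condition is
\begin{equation}\label{old}
2a_i\le a_{i-1}+2P_ip_i+\gamma_i .
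\end{equation}
Since $p_i\le h_{i-1,k}-h_{i,k}$ and $h_{k,k}=0$, summation by parts and \eqref{h} give
\[
\sum_{i=1}^kP_ip_i\le P_0h_{0,k}+\sum_{i=0}^{k-1}(P_{i+1}-P_i)h_{i,k}
\le P_0(f(x^0)-f_*)+\sum_{i=0}^{k-1}t_ih_{i,k}.
\]
Summing \eqref{old} over $1\le i\le k$ therefore yields $2a_k\le C_k$, and so $t_k\le u_k$.

For the lower bound, let $t_i\in[l_i^{(j)},u_i^{(j)}]$ for $1\le i\le k$, and put $b=\frac\delta{\sqrt2}\min\{t_0,\lambda_1,\dots,\lambda_k\}$.
Let $n\le k$ be the last index with $t_n\ge b$.
For $n<i\le k$ we have $t_i<b\le\delta/(\sqrt2L_i)$, which forces $\theta_i\ge\sqrt{2/3+\theta_{i-1}}$.
The first of these ratios is at least $\sqrt{2/3}$, and all later ones exceed $1$.
Hence $t_k\ge\sqrt{2/3}\,b$.
On the other hand, $v_0=t_0$ and $v_i\le2\lambda_i$ give $l_k\le b/\sqrt2$. Thus $t_k\ge l_k$.
\end{proof}

\subsection{Limits of the Extension}
The constant in Theorem \ref{main}(iii) cannot be improved by any safeguard, even one that knows $f$.

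\begin{theorem}\label{optimal}
Let $f(x)=\frac L2\|x\|^2$ and $x^0\ne0$.
Suppose a rule assigns to each history an interval with $0<l_k<u_k<\infty$, and every selection from these intervals converges to the solution.
Then some nonterminating selection has $u_k<2/L$ for infinitely many $k$.
\end{theorem}
\begin{proof}
Take $t_k=u_k$ unless $u_k=1/L$, in which case take $t_k=l_k$.
Then $x^{k+1}=(1-t_kL)x^k\ne0$.
If $u_k\ge2/L$ for all large $k$, then $\|x^k\|$ is eventually nondecreasing, which contradicts convergence.
\end{proof}

One may also ask whether a larger interval could be obtained simply by increasing $c$ in \eqref{adgd}.
The following theorem shows that $c=1/\sqrt2=0.707\ldots$ cannot be increased by $9\%$.
In particular, the natural choice $c=1$ fails.

\begin{theorem}\label{diverge}
For every $c\ge0.77$ there are a dimension $d$, a convex $C^\infty$ function $f\colon\R^d\to\R$ with $X^*\neq\emptyset$, and initial values $x^0$, $t_0>0$, $\theta_0\in(0,1)$ for which the sequence generated by \eqref{gd} and \eqref{adgd} is unbounded.
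\end{theorem}

The construction is independent of the rest of the paper and is given in Appendix \ref{appdiv}.

\section{Combination with the Barzilai--Borwein Method}
As in \cite{KY}, we project the short BB stepsize onto the interval.
Because $l_k<\lambda_k$, only the upper bound can be active.

\begin{mybox}{Safeguarded BB method}
\begin{equation}\label{bbrule}
t_k=\min\{\lambda_k,u_k\},
\end{equation}
where $u_k$ is given by \eqref{interval}.
\end{mybox}

By Theorem \ref{main}, this method converges to a solution $\bar x$ from every initial point.
We show that on regular problems it becomes the unmodified BB method after finitely many iterations.
The proof reduces to a quadratic model, as local analyses of BB methods do \cite{DHSZ}, and then uses Raydan's induction over the eigenvalues \cite{Raydan}; see also \cite{DL}.

\begin{theorem}\label{bb}
Let $\{x^k\}$ be generated by \eqref{bbrule} with $\gamma_k^{1/k}\to1$.
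Suppose that near the limit $\bar x$ the function $f$ is $C^2$ and satisfies $f(x)-f_*\ge\mu\operatorname{dist}(x,X^*)^2$ for some $\mu>0$.
Then $x^k\to\bar x$ R-linearly, and $t_k=\lambda_k$ for all sufficiently large $k$.
\end{theorem}

The growth condition holds when $\nabla^2f(\bar x)$ is positive definite, but it also permits nonisolated solutions.

\begin{proof}
Let $H=\nabla^2f(\bar x)$, let $V$ be its range, and let $z^k$ be the projection of $x^k$ onto $X^*$.
For large $k$, convexity and the growth condition give $\mu\|x^k-z^k\|\le\|g_k\|$.
Hence $g_k=H(x^k-z^k)+o(\|g_k\|)$, and $\operatorname{dist}(g_k/\|g_k\|,V)\to0$.
In particular $V\ne\{0\}$.
Let $0<\mu_1\le\dots\le\mu_m$ be the eigenvalues of $H$ on $V$.
With $H_k=\int_0^1\nabla^2f(x^k+\sigma s_{k+1})\,d\sigma\to H$, we have
\[
g_{k+1}=(I-t_kH_k)g_k,\qquad \tau\le t_{k+1}\le\lambda_{k+1}\le\frac{\|g_k\|}{\|H_kg_k\|}.
\]
Thus $\limsup_k\lambda_k\le1/\mu_1$, and the ratios $\|g_{k+1}\|/\|g_k\|$ are bounded.

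We claim that there is $N$ such that $\min_{1\le j\le N}\|g_{k+j}\|\le\|g_k\|/2$ for all large $k$.
Otherwise there are indices $k_n\to\infty$ with $\|g_{k_n+j}\|>\|g_{k_n}\|/2$ for $0\le j\le n$.
Along a diagonal subsequence, $g_{k_n+j}/\|g_{k_n}\|\to w_j\in V$ and $t_{k_n+j}\to\sigma_j\in[\tau,1/\mu_1]$ for every $j\ge0$, where
\[
\|w_j\|\ge\tfrac12,\qquad w_{j+1}=(I-\sigma_jH)w_j,\qquad\sigma_{j+1}\le\|w_j\|/\|Hw_j\| .
\]
Let $w_{j,i}$ be the coordinates of $w_j$ in an orthonormal eigenbasis of $V$.
Suppose that the first $i-1$ coordinates tend to zero, and let $\varepsilon_j$ be their Euclidean norm, with $\varepsilon_j=0$ when $i=1$.
\begin{itemize}
\item If $|w_{j-1,i}|\ge2\varepsilon_{j-1}$, then $\|Hw_{j-1}\|^2\ge\frac45\mu_i^2\|w_{j-1}\|^2$, so $\sigma_j\mu_i\le\frac32$.
Hence $|w_{j+1,i}|\le\chi|w_{j,i}|$, where $\chi=\max\{\frac12,1-\tau\mu_1\}<1$.
\item Otherwise, $|w_{j+1,i}|\le2(\mu_m/\mu_1)^2\varepsilon_{j-1}$.
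\end{itemize}
In both cases $|w_{j+1,i}|\le\chi|w_{j,i}|+2(\mu_m/\mu_1)^2\varepsilon_{j-1}$, so $w_{j,i}\to0$.
Induction on $i$ gives $w_j\to0$, a contradiction. This proves the claim.

The claim and the bounded ratios show that $g_k\to0$ R-linearly.
The same holds for $x^k-\bar x$, because $\{t_k\}$ is bounded.
Since $\gamma_k^{1/k}\to1$, the second and third terms in the definition of $\Lambda_k$ tend to infinity.
Therefore $\Lambda_k=\lambda_k$ and $u_k\ge2\lambda_k/(1+r_k)\ge\lambda_k$ for all large $k$.
\end{proof}

The intervals of Section 2 do not have this property, since \eqref{family} implies $\limsup_k\theta_k\le\varphi:=(1+\sqrt5)/2$.
Indeed, take $f(x)=\frac12(x_1^2+\kappa x_2^2)$ with $\kappa>\varphi$, and put $m_k=\log(\kappa g_{k,2}^2/g_{k,1}^2)$.
Along a nonterminating sequence of unmodified BB steps, the computation of \cite{BB} gives
\[
t_k=\frac{1+e^{m_{k-1}}}{1+\kappa e^{m_{k-1}}},\qquad m_{k+1}=m_k-2m_{k-1}.
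\]
Hence $m_k=A\,2^{k/2}\cos(k\phi+\phi_0)$ with $2\cos\phi=1/\sqrt2$.
This number is not an algebraic integer, so $\phi/\pi$ is irrational.
Unless $A=0$, there is a subsequence on which $m_{k-1}\to+\infty$ and $m_k\to-\infty$, and on it $\theta_{k+1}\to\kappa>\varphi$.
Apart from finite termination and the case $A=0$, those intervals must therefore modify the BB stepsize infinitely often.

\section{Conclusion and Perspective}
We obtained a stepsize interval that extends those of Kagawa and Yamashita and guarantees convergence of the whole sequence.
Its upper bound asymptotically reaches the optimal value $2/L_*$ for every selection, and on regular problems it eventually accepts every BB stepsize.

Both of these properties are asymptotic, and we have not measured the practical performance of the method.
Useful bounds on the length of the initial phase, together with numerical experiments, are natural next steps.
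The exact threshold for the constant $c$ in \eqref{adgd} also remains open; it lies between $1/\sqrt2$ and $0.77$.

\appendix
\section{A Basic Property of Locally Smooth Convex Functions}
We use the following local form of a standard inequality.

\begin{lemma}\label{coco}
Suppose that $\nabla f$ is $L$-Lipschitz on $B(z,3R)$, where $L>0$. For $x,y\in B(z,R)$,
\[
f(y)-f(x)-\ip{\nabla f(x)}{y-x}\ge\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2 ,
\]
and consequently $\ip{\nabla f(y)-\nabla f(x)}{y-x}\ge\frac1L\|\nabla f(y)-\nabla f(x)\|^2$.
\end{lemma}
\begin{proof}
The convex function $\phi=f-\ip{\nabla f(x)}{\cdot}$ is minimized at $x$.
The point $y'=y-\nabla\phi(y)/L$ lies in $B(z,3R)$, so $\phi(x)\le\phi(y')\le\phi(y)-\|\nabla\phi(y)\|^2/(2L)$.
This is the first inequality. Exchanging $x$ and $y$ and adding gives the second.
\end{proof}

\section{Proof of Theorem \ref{diverge}}\label{appdiv}
We construct a finite cycle of iterations that increases the step length, and then repeat it on growing scales.
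Recall that $\varphi=(1+\sqrt5)/2$.

Given a point $z_1$, nonzero vectors $G_1,\dots,G_K$, a first step length $b$ and a first ratio $\vartheta$, the rule \eqref{adgd} with gradients $G_i$ produces $z_{i+1}=z_i-t_iG_i$.
Here $t_1=b/\|G_1\|$, $\theta_1=\vartheta$, and
\begin{equation}\label{ratio}
t_i=\theta_it_{i-1},\qquad
\theta_i=\min\Big\{\sqrt{1+\theta_{i-1}},\ \frac{c\|G_{i-1}\|}{\|G_i-G_{i-1}\|}\Big\}\qquad(2\le i\le K).
\end{equation}
The points depend continuously on $(b,\vartheta)$.
Let $m=12$, let $e_0,\dots,e_{m+1}$ be the standard basis of $\R^{m+2}$, and put $\alpha=\sqrt{0.7}$, $z_0=0$ and $z_1=\alpha e_0$.

\begin{lemma}\label{cycle}
Let $c\ge0.77$. There are affine functions $A_1,\dots,A_K$ with gradients $G_1,\dots,G_K$, and a unit vector $e\perp e_0$, such that the points produced with $(b,\vartheta)=(c,0)$ satisfy:
\begin{enumerate}
\item[(a)] $A_i(z_i)>0$, and $A_i(z_i)>A_j(z_i)$ whenever $A_j\ne A_i$;
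\item[(b)] $A_i(0)<0$ and $\ip{G_i}{e_0}\ge0$;
\item[(c)] $\zeta:=\|z_{K+1}-z_K\|>1$, and $\ip{e}{z_{K+1}-z_i}>\alpha\zeta$ for $0\le i\le K$.
\end{enumerate}
\end{lemma}
\begin{proof}
The construction has three phases and depends on a small $\varepsilon>0$.
Unless stated otherwise, limits are taken as $\varepsilon\to0$.

\emph{Nearly orthogonal steps.}
For $j=1,\dots,m$, define successively
\[
G_j=\varepsilon^{-2j}(\varepsilon z_j-e_j),\qquad
A_j(x)=\ip{G_j}x-\tfrac12\varepsilon^{1-2j}\|z_j\|\big(\|z_j\|+\|z_{j-1}\|\big).
\]
Then $z_j\in\operatorname{span}\{e_0,\dots,e_{j-1}\}$.
Since $\|G_{j-1}\|/\|G_j\|\to0$, the second term in \eqref{ratio} is active, and the length of step $j$ tends to $c^j$.
Thus $z_j\to\alpha e_0+\sum_{i=1}^{j-1}c^ie_i$ for $1\le j\le m+1$, and these limits have strictly increasing norms.
Write $z=z_{m+1}$ and $\bar z=\lim z$.

We have $A_j(z_j)\to+\infty$.
For $0\le i<j$, the Cauchy--Schwarz inequality gives $A_j(z_i)<0$.
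For $j<i\le m+1$, we have $\varepsilon^{2j}A_j(z_i)\to-c^j$.
In particular, $A_1,\dots,A_m$ are negative on the segment $[0,z]$.

\emph{Return toward the origin.}
Let $G_{m+1}=\dots=G_{K-1}=\nu z$ with $0<\nu\le1$.
The ratio $\theta_{m+1}\in(0,\varphi]$ extends continuously to $\nu=0$.
The later ratios obey $\theta_i=\sqrt{1+\theta_{i-1}}$, so they tend to $\varphi$ as $i\to\infty$, uniformly in $\nu$ and $\varepsilon$.
Also,
\[
z_K=\Big(1-\nu\sum_{i=m+1}^{K-1}t_i\Big)z .
\]
For large $K$, the intermediate value theorem gives $\nu\in(0,1)$ with $z_K=\varepsilon z$.
Choose such $K$ and $\nu$ with $K\to\infty$ as $\varepsilon\to0$.
Then $\theta_{K-1}\to\varphi$, and $t_{K-1}/\sum_{i=m+1}^{K-1}t_i\to1-1/\varphi=\varphi^{-2}$.
Hence $\nu t_{K-1}\to\varphi^{-2}$.

\emph{Overshoot.}
Let $G_K=(1-\varepsilon)\nu\big(z-\frac c\varphi\|z\|e_{m+1}\big)$.
For $i=K$, both terms in \eqref{ratio} tend to $\varphi$. Therefore
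\[
z_{K+1}\to\hat z:=\frac1\varphi\Big(-\bar z+\frac c\varphi\|\bar z\|e_{m+1}\Big).
\]
Put $A_K(x)=\ip{G_K}{x-\varepsilon z/2}$.
Let $A_{m+1}=\dots=A_{K-1}$ have gradient $\nu z$ and agree with $A_K$ at $(z_{K-1}+z_K)/2$.
Both functions increase in the direction $z$, and $A_K$ has the smaller slope.
This gives (a) at $z_{m+1},\dots,z_K$, as well as $A_{K-1}(0)<A_K(0)<0$.
Both functions remain bounded at $z_1,\dots,z_m$, which gives (a) at these points.
All $G_i$ have positive $e_0$-coordinate, so (b) holds.

It remains to check (c). Since $z_K\to0$ and $c\ge0.77$,
\[
\zeta^2\to\|\hat z\|^2=\frac1{\varphi^2}\Big(1+\frac{c^2}{\varphi^2}\Big)\Big(0.7+\sum_{j=1}^{12}c^{2j}\Big)>0.3819\cdot1.226\cdot2.15>1 .
\]
Let $e$ be the normalized projection of $\hat z$ onto $e_0^\perp$.
Since $0.7\varphi^{-2}<0.3$,
\[
\ip e{\hat z}^2=\|\hat z\|^2-0.7\varphi^{-2}>\alpha^2\|\hat z\|^2 .
\]
The coordinates $1,\dots,m$ of $e$ are negative, so the limits of $z_0,\dots,z_{m+1}$ have nonpositive inner product with $e$.
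The points $z_{m+2},\dots,z_K$ lie on $[0,z]$.
Thus (c) holds for small $\varepsilon$.
\end{proof}

We now join scaled copies of this cycle.

\begin{proof}[Proof of Theorem \ref{diverge}]
Fix the $A_i$ and $e$ of Lemma \ref{cycle}. For large $M$, let
\[
Y^2=M^2\|G_1\|^2-2M\ip{G_1}{e_0}\ip{G_K}e+\|G_K\|^2,\qquad
b=\frac{cM\|G_1\|}Y,\qquad\vartheta=\frac{c\|G_K\|}Y .
\]
From now on, $z_i$ and $\zeta$ are computed with this pair $(b,\vartheta)$, which tends to $(c,0)$ as $M\to\infty$.
Properties (a)--(c) therefore persist.
Moreover, there are $\varrho,\mu>0$, independent of large $M$, such that
\[
A_i=\max_jA_j\ge\mu\ \text{ on }B(z_i,\varrho),\qquad \max_jA_j<0\ \text{ on }B(0,2\varrho).
\]

For a large integer $N$, let $\R^d$ be the orthogonal sum of $(m+1)$-dimensional spaces $E_n$, indexed by $n$ modulo $N$.
Define linear isometries $U_n\colon\R^{m+2}\to\R^d$, periodic in $n$, by mapping $e_1,\dots,e_{m+1}$ to an orthonormal basis of $E_n$ and setting $U_ne_0=U_{n-1}e$. Then
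\begin{equation}\label{U}
U_n^TU_{n-1}x=\ip ex\,e_0,\qquad U_n^TU_j=0\quad(2\le n-j\le N-2).
\end{equation}
Let $w=z_{K+1}-\alpha\zeta e$ and $o_n=\sum_{j=0}^{n-1}\zeta^jU_jw$. For $n\ge0$, define
\[
x_{n,i}=o_n+\zeta^nU_nz_i,\qquad
A_{n,i}(x)=(M\zeta)^nA_i\big(\zeta^{-n}U_n^T(x-o_n)\big).
\]
Then $x_{n,K+1}=x_{n+1,1}$ and $\nabla A_{n,i}=M^nU_nG_i$.
On $B(x_{n,i},\varrho)$, the function $A_{n,i}$ is the largest one of cycle $n$ and is at least $\mu(M\zeta)^n$.
We compare different cycles as follows.
\begin{itemize}
\item On $B(x_{n,i},\varrho)$, every function of an earlier cycle is at most $C M^{n-1}\zeta^n$, because $\|o_j\|\le\|w\|\zeta^j/(\zeta-1)$.
The constant $C$ is independent of $n$, $N$ and large $M$.
Fix $M$ so large that $C/M<\mu$ and $\vartheta<1$.
\item Let $n'<n$ and $0\le i\le K$. Then $x_{n',i}-o_n=\sum_{j=n'}^{n-1}\zeta^jU_j(z_{i_j}-w)$, where $i_{n'}=i$ and $i_j=0$ otherwise.
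By \eqref{U} and (c), the vector $\zeta^{-n}U_n^T(x_{n',i}-o_n)$ is a nonpositive multiple of $e_0$ plus an error $O(\zeta^{-N})$, uniformly in the indices.
Fix $N$ so that this error is at most $\varrho$.
By (b), all functions of cycle $n$ are negative on $B(x_{n',i},\varrho\zeta^n)$.
\end{itemize}
Since $x_{0,0}=0$, the functions of cycle $n$ are in particular negative on $B(0,\varrho\zeta^n)$; for $n=0$ this holds by the choice of $\varrho$.
Thus $F=\max\{0,\sup_{n,i}A_{n,i}\}$ is locally a finite maximum, and hence a finite convex function.
It vanishes on $B(0,\varrho)$ and equals $A_{n,i}$ on $B(x_{n,i},\varrho)$ for $1\le i\le K$.

Let $f$ be the convolution of $F$ with a smooth probability density supported in $B(0,\varrho/2)$.
Then $f$ is convex and $C^\infty$, $f\ge0=f(0)$, and $\nabla f(x_{n,i})=M^nU_nG_i$.
Start from $x^0=x_{0,1}$, $t_0=b/\|G_1\|$ and $\theta_0=\vartheta$.
The ratios in \eqref{ratio} are unchanged by isometries and by a common scaling of the gradients.
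Hence, if the method leaves $x_{n,1}$ with ratio $\vartheta$ and step length $b\zeta^n$, it visits $x_{n,2},\dots,x_{n,K+1}$, and its last step has length $\zeta^{n+1}$.
By \eqref{U}, the next gradient difference has norm $M^nY$.
The method therefore leaves $x_{n+1,1}$ with ratio $\vartheta$ and step length $b\zeta^{n+1}$.
By induction the step lengths are unbounded, and so are the iterates.
\end{proof}

\section{Extension to the Proximal Gradient Method}\label{appprox}
Let $F=f+\psi$, where $\psi$ is proper, closed and convex.
In this appendix we assume that $F$, rather than $f$, has a minimizer.
Given $x^0$ and $g_0\in\partial F(x^0)$, define
\[
x^{k+1}=\operatorname{prox}_{t_k\psi}\big(x^k-t_k\nabla f(x^k)\big),\qquad
\hat g_k=-s_{k+1}/t_k,\qquad g_{k+1}=\hat g_k+y_{k+1}.
\]
Then $g_k\in\partial F(x^k)$.
If $g_k$ or $\hat g_k$ vanishes, then $x^k$ is a solution and we stop.
Otherwise we use \eqref{Lam}--\eqref{interval} with these vectors $g_k$.

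\begin{theorem}
Theorem \ref{main} holds for this iteration, with function values and solutions referring to $F$, and with $L_*$ referring to $\nabla f$.
\end{theorem}
\begin{proof}
Let $w_k=g_k-\nabla f(x^k)\in\partial\psi(x^k)$, so that $w_{k+1}=\hat g_k-\nabla f(x^k)$.
Monotonicity of $\partial\psi$ gives $\ip{\hat g_k-g_k}{\hat g_k}\le0$, and hence $\|\hat g_k\|\le\|g_k\|$.

Let $B_k=f(x^*)-f(x^k)-\ip{\nabla f(x^k)}{x^*-x^k}\ge0$.
Two subgradient inequalities give $\psi(x^*)\ge\psi(x^k)+\ip{w_k}{s_{k+1}}+\ip{w_{k+1}}{x^*-x^{k+1}}$, that is,
\[
\ip{\hat g_k}{x^k-x^*}\ge F(x^k)-F_*+B_k+t_k\ip{\hat g_k-g_k}{\hat g_k}.
\]
Define $D_k(x^*)$ by \eqref{onestep} with $F$ in place of $f$.
Since $2\ip{g_k}{\hat g_k}-\|\hat g_k\|^2\le\|g_k\|^2$, we obtain $D_k(x^*)\ge B_k$; compare \cite{MM24}.
Also \eqref{h} holds for $F$. Thus Lemma \ref{distance} remains valid.

Let $t_k\le v_k$, and let $\hat a_k,\hat\Phi_k$ be $a_k,\Phi_k$ with $\|\hat g_k\|$ in place of $\|g_k\|$, the normalizing constant $\|g_0\|$ being kept.
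The proof of Lemma \ref{potential}, applied to $\hat g_k$, gives $\Phi_{k+1}+\hat a_k-2t_k[p_{k+1}]_+\le\hat\Phi_k+\gamma_{k+1}$.
By \eqref{abound}, $t_k^2\|g_k\|\le\|g_0\|\Lambda_k^2$, and so
\[
a_k-\hat a_k\le2t_k^2\|g_k\|\big(\|g_k\|-\|\hat g_k\|\big)\le\Phi_k-\hat\Phi_k .
\]
Hence Lemmas \ref{potential} and \ref{reserve} remain valid.
This gives $x^k\in B(x^*,R)$, the bound $R^2/(2T_k)$, and \eqref{Dsum}.

If $t_k\le2/L$, Lemma \ref{coco} gives $\|g_{k+1}\|\le\|\hat g_k\|\le\|g_k\|$.
Otherwise $\|g_{k+1}\|\le\|s_{k+1}\|/t_k+\|y_{k+1}\|\le3LR$.
Thus $\{r_k\}$ is bounded, and $\inf_kt_k>0$ as before.

Let $\Delta_k=\nabla f(x^k)-\nabla f(x^*)$.
Lemma \ref{coco} and \eqref{Dsum} give $\sum_kt_k\|\Delta_k\|^2<\infty$.
The function $\tilde\psi=\psi+\ip{\nabla f(x^*)}{\cdot}$ is minimized at $x^*$, and $\hat g_k-\Delta_k\in\partial\tilde\psi(x^{k+1})$. Therefore
\[
\tilde\psi(x^k)-\tilde\psi(x^{k+1})\ge t_k\ip{\hat g_k-\Delta_k}{\hat g_k}\ge\frac{t_k}2\big(\|\hat g_k\|^2-\|\Delta_k\|^2\big),
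\]
and summation gives $\sum_kt_k\|\hat g_k\|^2<\infty$.
Since $g_{k+1}=\hat g_k+\Delta_{k+1}-\Delta_k$, we obtain \eqref{gsum}.
The graph of $\partial F$ is closed, so every accumulation point is a solution.
The rest of the proof of (ii) and (iii) is unchanged.
\end{proof}

\end{document}
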